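\documentclass[notitlepage, onecolumn]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Containment Control of Second-order Multi-agent Systems With Maneuvering Leaders Under Communication Constraints: A Sharp Worst-Case Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The containment control problem for double integrators in $\R^N$ is studied when the leaders never stop maneuvering, and time-stamped data travel over a directed graph with delays, losses and bounded blackouts. The leaders have bounded velocities, and their accelerations are bounded by a known constant $\alpha$. Let $\tau$ be the worst-case age of the leader data that reach a follower. First, we give a distributed algorithm, with and without measurement of the followers' velocities, whose packets carry one record per leader. With sufficiently high constant gains, the follower enters the convex hull of the leaders in finite time and stays there, provided that the hull of the leaders connected to it always contains a ball of a fixed radius $r>\frac{N}{N+1}\alpha\tau^2$. Next, we show that this constant cannot be lowered. If the number of leaders at the largest graph distance from the follower is at least a constant depending only on $N$, then below this radius no deterministic causal protocol guarantees even asymptotic containment. In comparison, protocols that converge to the usual Laplacian-weighted point need $r\ge\frac M4\alpha\tau^2$ when there are $M\ge N+1$ leaders, all at the same graph distance. One setting of our algorithm also gives the convergence obtained by Abdessameud, Polushin and Tayebi for vanishing accelerations, without their assumption of a common limit velocity.
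\end{abstract}

\section{Introduction}

In many multi-vehicle missions, a few well-equipped agents mark out a safe region and the rest of the team must stay inside it using local communication. This is the containment control problem, in which the followers are to be driven into the convex hull of the leaders \cite{Ji}. With instantaneous information exchange, solutions are available for double integrators \cite{Cao}, Lagrangian systems \cite{Mei}, leaders with polynomial trajectories \cite{Cheng}, and leaders with bounded inputs \cite{Li}. The recent work \cite{Nem} obtains asymptotic containment of command signals without a model or a known bound for the leaders' motion, again from instantaneous neighbor data.

In this paper, we consider leaders that maneuver persistently, together with communication that is discrete in time, delayed and lossy. The current position of a leader then cannot be reconstructed, so no fixed convex combination of the leaders can be tracked exactly. Containment, however, asks only that the follower lie in a set. We determine how large that set must be.

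The closest result is due to Abdessameud, Polushin and Tayebi \cite[Theorem~1]{APT}. For a directed graph and bounded blackouts, they prove that each follower converges to the convex combination of the leaders defined by the graph Laplacian, provided that the leaders' accelerations vanish and their velocities have a common limit. For accelerations that do not vanish, the theorem asserts only that their effect can be reduced by tuning when the blackouts are short or the velocities vary slowly. The authors in \cite{AT} treat heterogeneous linear agents under such communication constraints, with a reference generated by a linear exosystem. For leaders whose motion is unknown, set input-to-state stability under switching graphs is characterized in \cite{Shi}, and containment with discrete-time communication is achieved up to a bounded error in \cite{Chung}. None of these results keeps the followers inside the hull when the leaders maneuver unpredictably and the data are delayed.

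The main contribution of this paper is a threshold for that problem. Suppose that the accelerations of the leaders are bounded by a known $\alpha$, that their velocities are bounded, and that a follower's data have worst-case age $\tau$. Suppose also that the hull of the leaders connected to this follower always contains a ball of radius $r$, whose location is unknown and may change. We show that the follower can be kept inside the hull after a finite time if
\begin{equation}\label{intro}
r>\frac{N}{N+1}\,\alpha\tau^2 .
\end{equation}
This holds on every graph in which each follower can be reached from a leader (Theorem~\ref{thm:main} and Corollary~\ref{cor:exact}). If the reverse strict inequality holds and sufficiently many leaders lie at the largest graph distance, no deterministic causal protocol guarantees containment (Theorem~\ref{thm:lower} and Corollary~\ref{cor:iff}). In the limit of many such leaders, we also obtain the best achievable error below the threshold and the best safety margin above it. The cost, relative to \cite{APT}, is that the followers use $\alpha$ and that each packet carries one record per leader.

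Several ingredients come from earlier work. The feedback law, its velocity-free version, the real-root gain condition and the linear prediction of positions are those of \cite{APT}. Relaying the freshest data is standard; see \cite{Mitra} for its use in distributed estimation. The intersection of all hulls compatible with imprecise positions is studied in \cite{Lee} under the name of invariant hull, and Helly-type safe points are used in Byzantine agreement \cite{Mendes}. Our geometric lemma follows the pattern of Bohnenblust's bound on the circumradius in a normed space \cite{Boh}, where the factor $N/(N+1)$ also appears. To our knowledge, the new elements are the use of the true hull's inradius to obtain a safe point where the invariant hull may be empty, the threshold \eqref{intro}, and the matching lower bound. This threshold cannot be reached by retuning a protocol that converges to the Laplacian-weighted point, since the radius needed by such a protocol can grow linearly with the number of leaders (Proposition~\ref{prop:rigid}).

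\section{Background and Problem Formulation}

We write $|x|$ for the Euclidean norm, $B$ for the closed unit ball of $\R^N$, and $s_+=\max\{s,0\}$. Let $\mathcal K$ be the family of nonempty compact convex subsets of $\R^N$. For $K\in\mathcal K$, let $h_K(u)=\max_{x\in K}u\cdot x$. The Hausdorff distance is $d_H(K,K')=\max_{|u|=1}|h_K(u)-h_{K'}(u)|$. If each of finitely many points moves by at most $\eps$, their convex hull moves by at most $\eps$ in this distance. The \emph{depth} of $x$ in $K$ and the \emph{inradius} of $K$ are
\begin{equation}\label{depth}
\delta(x,K)=\min_{|u|=1}\big(h_K(u)-u\cdot x\big),\qquad r(K)=\max_x\delta(x,K)\ge0 .
\end{equation}
For $x\in K$, the depth is the radius of the largest ball centered at $x$ and contained in $K$. For $x\notin K$, it equals $-\dist(x,K)$. By \eqref{depth}, $\delta(\cdot,K)$ is concave and
\begin{equation}\label{lip}
|\delta(x,K)-\delta(x',K')|\le|x-x'|+d_H(K,K').
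\end{equation}

\subsection{Graph theory background}

The agents are the nodes of a weighted directed graph. The weight $a_{ij}$ is positive if agent $j$ can transmit to agent $i$, and is zero otherwise, with $a_{ii}=0$. The followers form the set $\mathfrak F=\{1,\dots,m\}$. The leaders form the set $\mathfrak L=\{m+1,\dots,n\}$ and have no incoming edges. For $i\in\mathfrak F$, put $\kappa_i=\sum_ja_{ij}$. Let $\mathcal D_1=\operatorname{diag}(\kappa_i)$, $\mathcal A_1=[a_{ij}]_{i,j\in\mathfrak F}$, $\mathcal L_1=\mathcal D_1-\mathcal A_1$ and $\mathcal L_2=-[a_{ij}]_{i\in\mathfrak F,j\in\mathfrak L}$.

\begin{assumption}\label{as:graph}
Every follower can be reached from some leader along a directed path.
\end{assumption}

\begin{lemma}[{\cite[Lemma 2.3]{Mei}, \cite[Appendix A]{APT}}]\label{lem:W}
Under Assumption~\ref{as:graph}, the spectral radius of $\mathcal D_1^{-1}\mathcal A_1$ is less than one, and $W=-\mathcal L_1^{-1}\mathcal L_2$ is a nonnegative matrix with unit row sums.
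\end{lemma}

The \emph{distance} of a leader from follower $i$ is the number of edges in a shortest directed path from that leader to $i$. Let $\mathfrak L_i$ be the set of leaders at finite distance, and let $d_i$ and $D_i$ be the smallest and largest of these distances. The Neumann series for $\mathcal L_1^{-1}$ shows that $W_{i\ell}=0$ for $\ell\notin\mathfrak L_i$.

\subsection{Communication process}

We use the model of \cite{APT}. The agents share a clock and a sampling period $T>0$. On each edge, a time-stamped packet sent at time $kT$ arrives at time $kT+\Delta_k$, where $\Delta_k\in[0,+\infty]$ depends on the edge. An infinite delay represents a packet that is lost or not sent. As a convention, whatever an agent computes or sends at time $t$ uses the packets that arrived strictly before $t$.

\begin{assumption}\label{as:comm}
There is $T^*\ge T$ such that every edge has an infinite sequence $k_1<k_2<\cdots$ with $k_{l+1}T+\Delta_{k_{l+1}}-k_lT\le T^*$ for all $l$.
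\end{assumption}

We denote by $t_{ij}(t)$ the latest sending time among the packets from $j$ that reached $i$ before $t$.

\subsection{Problem statement}

The agents obey
\begin{equation}\label{model}
\dot p_i=v_i,\qquad \dot v_i=\Gamma_i,\qquad p_i,v_i\in\R^N .
\end{equation}

\begin{assumption}\label{as:lead}
The leaders' velocities are bounded, and $|\Gamma_\ell(t)|\le\alpha$ for all $\ell\in\mathfrak L$ and almost all $t$, where $\alpha>0$.
\end{assumption}

For the analysis only, fix any $v_d\in\R^N$ and set
\[
V=\limsup_{t\to\infty}\max_{\ell\in\mathfrak L}|v_\ell(t)-v_d|,\qquad
\alpha_\infty=\lim_{t\to\infty}\esssup_{s\ge t}\max_{\ell\in\mathfrak L}|\Gamma_\ell(s)| .
\]
The convergence result of \cite[Theorem~1]{APT} assumes $V=\alpha_\infty=0$. Define
\[
K(t)=\conv\{p_\ell(t):\ell\in\mathfrak L\},\qquad
K_i(t)=\conv\{p_\ell(t):\ell\in\mathfrak L_i\},\qquad
p_i^c=\sum_{\ell}W_{i\ell}\,p_\ell .
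\]
We call $p_i^c(t)\in K_i(t)$ the \emph{Laplacian point}. \emph{Asymptotic containment} means that $\dist(p_i(t),K(t))\to0$. \emph{Exact containment} means that $p_i(t)\in K(t)$ for all large $t$. Since $K_i(t)\subseteq K(t)$, both follow from suitable lower bounds on $\liminf_t\delta(p_i(t),K_i(t))$. Our objective is to make this quantity as large as possible.

The results are expressed through
\begin{equation}\label{tau}
\tau(D)=T^*+(D-1)\,T\lfloor T^*/T\rfloor\le DT^*,\qquad
\eps(D)=\tfrac12\alpha\,\tau(D)^2,\qquad
r_i^*=\frac{N}{N+1}\,\alpha\,\tau(D_i)^2 .
\end{equation}
We shall see that $\tau(D)$ is the worst-case age of data relayed over $D$ edges. The number $\eps(D)$ is the corresponding worst-case error of a linear prediction.

\section{Technical Lemmas}

This section contains the two tools behind our design. For $r\ge0$ and $\eps>0$, let
\begin{equation}\label{Phi}
\Phi(r,\eps)=\max\Big\{\frac{2r}{N+1}-\eps,\ r-\frac{2N\eps}{N+1}\Big\}
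=(r-\eps)_+-\eps+\frac{2\min\{r,\eps\}}{N+1}.
\end{equation}
The function $\Phi$ is continuous, strictly increasing in $r$ and decreasing in $\eps$. It vanishes at $r=2N\eps/(N+1)$, so $\Phi(r_i^*,\eps(D_i))=0$.

For $C\in\mathcal K$ and $\beta\in[-\infty,+\infty]$, define the \emph{safe set}
\begin{equation}\label{safe}
S_\beta(C,\eps)=\big\{x\in C:\ \delta(x,K)\ge\min\{\Phi(r(K),\eps),\beta\}\ \text{ for all }K\in\mathcal K\text{ with }d_H(K,C)\le\eps\big\}.
\end{equation}
Here $C$ plays the role of a predicted hull, and $K$ that of the unknown true hull.

\begin{lemma}\label{lem:geom}
Let $C\in\mathcal K$ and $\eps>0$.
\begin{itemize}
\item[i)] For every $\beta$, the set $S_\beta(C,\eps)$ is nonempty, compact and convex. It contains every $x\in C$ with $\delta(x,C)\ge\beta+\eps$. The map $(C,\eps)\mapsto S_\beta(C,\eps)$ has a closed graph.
\item[ii)] If $K\in\mathcal K$, $d_H(K,C)\le\eps$ and $r(K)\ge r\ge0$, then $Z=\{x:\delta(x,C)\ge(r-\eps)_+\}$ is nonempty. Its centroid $x$, taken in its affine hull, satisfies $\delta(x,K)\ge\Phi(r,\eps)$.
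\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:geom}.\end{proof}

A safe point may jump as time passes. The next lemma shows that a double integrator with real closed-loop poles inherits the depth of its reference, up to a lag term, even if the reference is only measurable.

\begin{lemma}\label{lem:filter}
Let $k_p,k_d>0$ with $k_d^2\ge4k_p$, and put $\mu=k_d/k_p$. Let
\[
\ddot p=-k_d(\dot p-\hat v)-k_p(p-\psi)+e,
\]
where $\psi,\hat v,e$ are measurable and locally bounded, and $e(t)\to0$. Suppose that there are sets $Q(t)\in\mathcal K$, a vector $v_d$ and numbers $V',\gamma,t_1$ such that, for $t\ge s\ge t_1$,
\[
d_H\big(Q(t)-v_dt,\,Q(s)-v_ds\big)\le V'(t-s),\qquad |\hat v(t)-v_d|\le V',\qquad \delta(\psi(t),Q(t))\ge\gamma .
\]
Then $\liminf_{t\to\infty}\delta(p(t),Q(t))\ge\gamma-2\mu V'$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:filter}.\end{proof}

\section{Containment Control of Double-Integrators}

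A packet sent by leader $\ell$ at time $s$ contains the \emph{record} $(\ell,s,p_\ell(s),v_\ell(s))$. Follower $i$ keeps the newest record it has seen from each leader, and we denote its time stamp by $s_{i\ell}(t)$. The follower also keeps a vector $w_i$, indexed by the leaders and given by
\begin{equation}\label{w}
w_i(t)=\frac1{\kappa_i}\sum_{j=1}^na_{ij}\,w_j(t_{ij}(t)).
\end{equation}
For a leader $\ell$, the vector $w_\ell$ is the $\ell$-th coordinate vector. The $j$-th term of \eqref{w} is zero until a packet from $j$ has arrived. Each packet sent by follower $i$ contains its records and $w_i$. By induction over the sending times, $w_{i\ell}(t)>0$ only if $i$ holds a record of $\ell$.

While $w_i=0$, the follower sets $\psi_i=\hat v_i=0$. Otherwise, with $\ell$ ranging over its records, it forms the predictions $\vartheta_{i\ell}=p_\ell(s_{i\ell})+(t-s_{i\ell})v_\ell(s_{i\ell})$ and the normalized weights $\bar w_{i\ell}=w_{i\ell}/\sum_{\ell'}w_{i\ell'}$. It then computes
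\begin{gather}
C_i=\conv\{\vartheta_{i\ell}\},\qquad
\eps_i=\frac\alpha2\max_\ell(t-s_{i\ell})^2,\qquad
q_i=\sum_\ell\bar w_{i\ell}\vartheta_{i\ell},\qquad
\hat v_i=\sum_\ell\bar w_{i\ell}v_\ell(s_{i\ell}),\label{pred}\\
\psi_i=\text{the point of }S_{\beta_i}(C_i,\eps_i)\text{ nearest to }q_i .\label{psi}
\end{gather}
The control input is
\begin{equation}\label{u1}
\Gamma_i=-k_{d_i}(v_i-\hat v_i)-k_{p_i}(p_i-\psi_i).
\end{equation}
If $v_i$ is not measured, we use instead
\begin{equation}\label{u2}
\Gamma_i=-k_{d_i}(\phi_i+p_i-\hat v_i)-k_{p_i}(p_i-\psi_i),\qquad
\dot\phi_i=-(\phi_i+p_i)+\Gamma_i .
\end{equation}

The laws \eqref{u1} and \eqref{u2} are those of \cite{APT} with different reference signals. The point $q_i$ estimates the Laplacian point, and \eqref{psi} moves it as little as is needed to reach the safe set. The design parameter $\beta_i$ is the largest depth that the follower tries to secure. For $\beta_i=-\infty$ we have $\psi_i=q_i$, and $\alpha$ is not needed. The reference signals do not use $T^*$, $V$, the inradius of the true hull, or any global information about the graph.

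\begin{lemma}\label{lem:info}
Under Assumptions~\ref{as:graph} and~\ref{as:comm}, for all large $t$ follower $i$ holds records of exactly the leaders in $\mathfrak L_i$, and $t-s_{i\ell}(t)\le\tau(D)$ if $\ell$ is at distance $D$. Moreover, $w_{i\ell}(t)\to W_{i\ell}$ exponentially.
\end{lemma}
\begin{proof}
Fix an edge from $j$ to $i$ and a large $t$. Let $l$ be the largest index in Assumption~\ref{as:comm} whose packet arrived before $t$. Then $t\le k_{l+1}T+\Delta_{k_{l+1}}\le k_lT+T^*$. Hence there is $t_0$ such that $t-t_{ij}(t)\le T^*$ on every edge for $t\ge t_0$. If $t$ is itself a sending time, this difference is a multiple of $T$, so it is at most $T\lfloor T^*/T\rfloor$. Following a shortest path backwards from $i$ gives the first claim.

Let $W_i$ be the $i$-th row of $W$, and put $W_\ell=w_\ell$ for the leaders. Then $W_i=\kappa_i^{-1}\sum_ja_{ij}W_j$, so $0\le w_i(t)\le W_i$ entrywise by induction. The deficits $b_i(t)=\sum_\ell(W_{i\ell}-w_{i\ell}(t))$ lie in $[0,1]$ and satisfy
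\[
b_i(t)=\frac1{\kappa_i}\sum_{j\in\mathfrak F}a_{ij}\,b_j(t_{ij}(t)),\qquad t\ge t_0 .
\]
By induction on $k$, $b(t)\le(\mathcal D_1^{-1}\mathcal A_1)^k\mathbf 1$ for $t\ge t_0+kT^*$. Lemma~\ref{lem:W} gives exponential decay.
\end{proof}

\begin{theorem}\label{thm:main}
Consider system \eqref{model} under Assumptions~\ref{as:graph}--\ref{as:lead}. Let each follower apply \eqref{u1} or \eqref{u2} with \eqref{w}--\eqref{psi}, where $\beta_i\in[-\infty,+\infty]$, $k_{p_i},k_{d_i}>0$ and $k_{d_i}^2\ge4k_{p_i}$. Write $\mu_i=k_{d_i}/k_{p_i}$ and $\tau_i=\tau(D_i)$. Then the following hold for every $i\in\mathfrak F$ and arbitrary initial positions, velocities and filter states.
\begin{itemize}
\item[i)] If $\liminf_tr(K_i(t))\ge r\ge0$, then
\begin{equation}\label{mainbound}
\liminf_{t\to\infty}\delta(p_i(t),K_i(t))\ge\min\{\Phi(r,\eps(D_i)),\beta_i\}-2\mu_iV .
\end{equation}
\item[ii)] For every $\beta_i$, $\ \limsup_t\dist(p_i(t),K_i(t))\le\frac12\alpha_\infty\tau_i^2+2\mu_iV$.
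\item[iii)] Suppose that $\liminf_t\delta(p_i^c(t),K_i(t))>\beta_i+\eps(D_i)+\alpha_\infty\tau_i^2$, which is automatic for $\beta_i=-\infty$. Then
\begin{equation}\label{track}
\limsup_{t\to\infty}|p_i(t)-p_i^c(t)|\le\alpha_\infty\Big(\frac{\tau_i^2}2+\mu_i\tau_i+\frac1{k_{p_i}}\Big).
\end{equation}
If also $\alpha_\infty=0$, then $v_i(t)-\dot p_i^c(t)\to0$.
\item[iv)] If the condition in iii) holds, or if the diameter of $K_i(t)$ is bounded, then $\Gamma_i$, $v_i$ and $p_i-p_i^c$ are bounded.
\end{itemize}
\end{theorem}

\begin{proof}
The signals in \eqref{pred} depend only on the leaders' motion and the arrival times. They are piecewise continuous and locally bounded, and $\eps_i>0$. By Lemma~\ref{lem:geom}, the point $\psi_i(t)\in C_i(t)$ is well defined. A locally bounded set-valued map with a closed graph is measurable, and the projection of a measurable function onto a measurable family of closed convex sets is measurable \cite[Section~8.2]{AF}. Thus $\psi_i$ is measurable and locally bounded.

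Under \eqref{u2}, the error $\tilde\phi_i=\phi_i+p_i-v_i$ satisfies $\dot{\tilde\phi}_i=-\tilde\phi_i$. Both control laws therefore give
\begin{equation}\label{closed}
\ddot p_i=-k_{d_i}(\dot p_i-\hat v_i)-k_{p_i}(p_i-\psi_i)+e_i,
\end{equation}
where $e_i=0$ or $e_i=-k_{d_i}\tilde\phi_i\to0$. This equation has a unique solution on $[0,\infty)$.

By Taylor's formula, $|\vartheta_{i\ell}(t)-p_\ell(t)|\le\frac12(t-s_{i\ell})^2\esssup_{[s_{i\ell},t]}|\Gamma_\ell|$. Together with Lemma~\ref{lem:info}, this gives, for large $t$,
\begin{equation}\label{dH}
d_H(C_i,K_i)\le\eps_i(t)\le\eps(D_i),\qquad d_H(C_i,K_i)\le\tfrac12\alpha_\infty\tau_i^2+o(1).
\end{equation}
Fix $V'>V$. For large $t$, every leader satisfies $|v_\ell-v_d|\le V'$ from time $t-\tau_i$ on. Hence the first two inequalities required in Lemma~\ref{lem:filter} hold with $Q=K_i$ and $\hat v=\hat v_i$.

To prove i), we may assume $\beta_i>-\infty$. By \eqref{dH}, the true hull $K_i(t)$ is one of the sets tested in \eqref{safe}. Therefore
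\[
\delta(\psi_i,K_i)\ge\min\{\Phi(r(K_i),\eps_i),\beta_i\}\ge\min\{\Phi(r,\eps(D_i)),\beta_i\}-o(1).
\]
Apply Lemma~\ref{lem:filter} to \eqref{closed} with any $\gamma$ below the last minimum, and let $\gamma$ increase to it and $V'$ decrease to $V$. This gives \eqref{mainbound}. For ii), the inclusion $\psi_i\in C_i$ and \eqref{dH} give $\delta(\psi_i,K_i)\ge-\frac12\alpha_\infty\tau_i^2-o(1)$, and the same argument applies.

To prove iii), write
\[
q_i-p_i^c=\sum_\ell\bar w_{i\ell}(\vartheta_{i\ell}-p_\ell)+\sum_\ell(\bar w_{i\ell}-W_{i\ell})p_\ell .
\]
The last sum tends to zero, because the weights converge exponentially and the positions grow at most linearly. The same decomposition applies to $\hat v_i-\dot p_i^c$. Hence
\begin{equation}\label{qerr}
\limsup_t|q_i-p_i^c|\le\tfrac12\alpha_\infty\tau_i^2,\qquad
\limsup_t|\hat v_i-\dot p_i^c|\le\alpha_\infty\tau_i .
\end{equation}
By \eqref{lip}, \eqref{dH} and \eqref{qerr}, we have $\delta(q_i,C_i)\ge\delta(p_i^c,K_i)-\alpha_\infty\tau_i^2-o(1)\ge\beta_i+\eps_i$ for large $t$. Lemma~\ref{lem:geom} then gives $\psi_i=q_i$. The error $\tilde p_i=p_i-p_i^c$ satisfies
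\begin{equation}\label{err}
\ddot{\tilde p}_i+k_{d_i}\dot{\tilde p}_i+k_{p_i}\tilde p_i
=k_{p_i}(\psi_i-p_i^c)+k_{d_i}(\hat v_i-\dot p_i^c)-\ddot p_i^c+e_i .
\end{equation}
Since the poles are real and negative, the impulse response of this system is nonnegative and has integral $1/k_{p_i}$. Together with \eqref{qerr}, this gives \eqref{track}. If $\alpha_\infty=0$, the right-hand side of \eqref{err} tends to zero outside a null set, so $\dot{\tilde p}_i\to0$.

In either case of iv), $\psi_i-p_i^c$ is bounded. This follows from \eqref{qerr} in the first case, and from $\psi_i\in C_i$ and \eqref{dH} in the second. The right-hand side of \eqref{err} is then essentially bounded, so $\tilde p_i$ and $\dot{\tilde p}_i$ are bounded. Hence $v_i$ is bounded, and so is $\Gamma_i$ by \eqref{closed}.
\end{proof}

Since $\Phi(r,\eps(D_i))\ge r-r_i^*$, item i) has the following consequence.

\begin{corollary}\label{cor:exact}
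In Theorem~\ref{thm:main}, suppose that $\liminf_tr(K_i(t))\ge r>r_i^*$ and $2\mu_iV<\min\{r-r_i^*,\beta_i\}$. Then $p_i(t)$ lies in the interior of $K(t)$ for all large $t$.
\end{corollary}

For any $\beta_i>0$, this gain condition is met by $k_{p_i}=\lambda^2$ and $k_{d_i}=2\lambda$ with $\lambda$ large, since then $\mu_i=2/\lambda$. A growing gain removes the lag term altogether, although the input may then be unbounded. We need this version only to attain the optimal bounds with equality.

\begin{corollary}\label{cor:grow}
Under Assumptions~\ref{as:graph}--\ref{as:lead}, let $\lambda(t)=1+t$ and $\Gamma_i=-(2\lambda-1/\lambda)v_i-\lambda^2(p_i-\psi_i)$, with $\psi_i$ given by \eqref{psi}. Then item i) of Theorem~\ref{thm:main} holds without the term $2\mu_iV$.
\end{corollary}
\begin{proof}
In the time variable $s=t+t^2/2$, the closed loop is $p_i''=-2p_i'-(p_i-\psi_i)$, and the leaders' velocities $v_\ell/\lambda$ tend to zero. Apply Lemma~\ref{lem:filter} as in the proof of i), with $\hat v=v_d=0$ and arbitrarily small $V'$.
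\end{proof}

\begin{remark}\label{rem:explicit}
The set \eqref{safe} serves all inradii at once, but it is defined by infinitely many constraints. If one value of $r$ is of interest, an explicit reference is available. Move every facet of the polytope $C_i$ inward by $(r-\eps_i)_+$ and let $\psi_i$ be the centroid of the resulting set $Z$ of Lemma~\ref{lem:geom}~ii), or $q_i$ if $Z$ is empty. If $r(K_i(t))\ge r$ for large $t$, the same proof gives \eqref{mainbound} with $\beta_i=+\infty$. If $\alpha$ is unknown, let $\psi_i$ be the center of a largest ball in $C_i$, chosen nearest to $q_i$. Then \eqref{lip} gives $\delta(\psi_i,K_i)\ge r(K_i)-2\eps(D_i)$ for large $t$, so high gains yield exact containment for $r>\alpha\tau_i^2$.
\end{remark}

In the setting of \cite[Theorem~1]{APT}, we have $V=\alpha_\infty=0$. Item ii) then gives asymptotic containment for every $\beta_i$, under the same gain condition as in \cite{APT}. With $\beta_i=-\infty$, items iii) and iv) give the boundedness conclusions of that theorem, together with $p_i-p_i^c\to0$ and $v_i\to v_d$. For $p_i-p_i^c\to0$ and $v_i-\dot p_i^c\to0$, they need only $\alpha_\infty=0$, so the leaders' velocities may differ and need not converge. When $\alpha_\infty>0$, the qualitative statement of \cite{APT} is replaced by the explicit bound \eqref{track} or, for a large enough hull, by exact containment.

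\section{Limits of Containment Control}

In this section, a \emph{protocol} is any deterministic rule of the following kind. A leader's packet is a function of its own position and velocity up to the sending time. A follower's input and packets at time $t$ are functions of its own history and of the packets that arrived before $t$. The closed loop is assumed to have a unique solution with locally integrable inputs. There is no limit on packet size or input magnitude, and the rule may depend on the graph and on all parameters of the problem.

The lower bounds use the \emph{uniform schedule}, in which every packet is sent and has delay $T^*-T$. This schedule satisfies Assumption~\ref{as:comm}. Call $t_c=kT+T^*$, $k\in\mathbb N$, a \emph{critical time}. A packet that arrives before $t_c$ was sent no later than $t_c-T^*$. A packet that arrives before a sending time $k'T$ was sent no later than $k'T-T\lfloor T^*/T\rfloor$. Tracing chains of packets backwards gives the following property of every protocol.

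\begin{itemize}
\item[(C)] At a critical time $t_c$, the position $p_i(t_c)$ depends on a leader at distance $D$ only through its motion up to time $t_c-\tau(D)$. It does not depend on leaders outside $\mathfrak L_i$.
\end{itemize}

Let $e_0,\dots,e_N$ be the vertices of a regular simplex inscribed in the unit sphere, so that $\sum_ke_k=0$ and $e_k\cdot e_l=-1/N$ for $k\ne l$. Fix a polytope $P$ with
\begin{equation}\label{P}
B\subseteq P\subseteq1.002\,B,\qquad e_l\cdot x\ge-1\quad\text{for all }x\in P\text{ and all }l .
\end{equation}
To obtain one, intersect the half-spaces $u\cdot x\le1$ over a sufficiently fine finite set of unit vectors $u$ that includes $-e_0,\dots,-e_N$. Let $M_0(N)$ be $N+1$ times the number of vertices of $P$. The interval $[-1,1]$ and a regular $51$-gon give $M_0(1)=4$ and $M_0(2)=153$. We have not tried to minimize these numbers.

\begin{lemma}\label{lem:config}
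Let $\eps>0$ and $0\le r\le R$. Suppose that one of the following holds:
\begin{itemize}
\item[(A)] $R=r\ge\frac54\eps$, and $Y$ is the vertex set of $rP$;
\item[(B)] $Y$ is a nonempty finite set of unit vectors with $rB\subseteq R\conv Y$.
\end{itemize}
Then there are points $x_{k,y}$ and vectors $b_{k,y}$, for $0\le k\le N$ and $y\in Y$, such that $|b_{k,y}|\le\eps$ and
\begin{itemize}
\item[a)] $\conv\{x_{k,y}+\lambda b_{k,y}:y\in Y\}$ has inradius at least $r$, for every $k$ and every $\lambda\ge0$;
\item[b)] $e_k\cdot x_{k,y}\ge-\Phi(R,\eps)$;
\item[c)] $e_l\cdot(x_{k,y}-b_{k,y})+\eps\ge-\Phi(R,\eps)$ for $l\ne k$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:config}.\end{proof}

\begin{theorem}\label{thm:lower}
Consider system \eqref{model} under Assumption~\ref{as:graph} and the uniform schedule. Fix $i\in\mathfrak F$, and let $r,R,Y$ be as in Lemma~\ref{lem:config} with $\eps=\eps(D_i)$. Suppose that at least $(N+1)|Y|$ leaders are at distance $D_i$ from $i$. Then, for every protocol and all initial states of the followers, there is a motion of the leaders with bounded positions, $|\Gamma_\ell|\le\alpha$, $|v_\ell|\le2\alpha\tau(D_i)$ and $r(K_i(t))\ge r$ for all $t$, such that
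\begin{equation}\label{lower}
\delta(p_i(t),K(t))\le\max\{\Phi(R,\eps(D_i)),\,-\eps(d_i)\}
\end{equation}
along a sequence of times tending to infinity.
\end{theorem}

\begin{proof}
Write $\tau=\tau(D_i)$, so that $2\eps/\tau^2=\alpha$. Label $(N+1)|Y|$ leaders at distance $D_i$ by the pairs $(k,y)$. Those with first label $k$ form \emph{group} $k$, and all unlabeled leaders are called \emph{spare}. In the \emph{home state}, leader $(k,y)$ rests at $x_{k,y}+2b_{k,y}$ and the spare leaders rest at the origin. We construct a cycle that starts and ends in this state.

Choose a critical time $t_c$ such that $t_c-2\tau$ is later than the start of the cycle. On $[t_c-2\tau,t_c-\tau]$, leader $(k,y)$ follows
\[
x_{k,y}+(2-\theta^2)b_{k,y},\qquad\theta=(t-t_c+2\tau)/\tau .
\]
On $[t_c-\tau,t_c]$ we define $N+1$ continuations, indexed by $j$. With $\theta=(t-t_c+\tau)/\tau$, leader $(k,y)$ follows
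\begin{equation}\label{cont}
x_{j,y}+(1-\theta)^2b_{j,y}\quad\text{if }k=j,\qquad
x_{k,y}+(1-2\theta)b_{k,y}+\theta^2\eps e_j\quad\text{if }k\ne j .
\end{equation}
The spare leaders rest until $t_c-\tau(d_i)$ and then have acceleration $\alpha e_j$.

Positions and velocities match at the junctions. The accelerations are at most $\alpha$, and the speeds are at most $2\alpha\tau$. Throughout this motion, group $j$ has the form $\{x_{j,y}+\lambda b_{j,y}\}$ with a common $\lambda\ge0$. Hence $r(K_i(t))\ge r$ by a).

By (C), the point $p_i(t_c)$ is the same in all continuations. Since $\sum_je_j=0$, we can choose $j$ with $e_j\cdot p_i(t_c)\le0$. In that continuation, b), c) and \eqref{cont} give $e_j\cdot p_\ell(t_c)\ge-\Phi(R,\eps)$ for every labeled leader. The spare leaders satisfy $e_j\cdot p_\ell(t_c)=\eps(d_i)$. Taking $u=-e_j$ in \eqref{depth} gives \eqref{lower} at $t=t_c$.

At time $t_c$, group $j$ is at rest. It waits while all other leaders brake and return home within the bounds on speed and acceleration. It then returns home slowly along $x_{j,y}+\lambda b_{j,y}$, $0\le\lambda\le2$. By a), the inradius stays at least $r$. Repeating the cycle, with $j$ chosen anew each time, completes the proof.
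\end{proof}

\begin{corollary}\label{cor:iff}
Let Assumption~\ref{as:graph} hold, and let follower $i$ have at least $M_0(N)$ leaders at distance $D_i$. Fix $\alpha,T,T^*$ and $r\ge0$. Consider all communication processes satisfying Assumption~\ref{as:comm} and all leader motions satisfying Assumption~\ref{as:lead} with $r(K_i(t))\ge r$ for all $t$.
\begin{itemize}
\item[i)] Some protocol guarantees asymptotic containment of follower $i$ if and only if
\[
r\ge\frac N{N+1}\,\alpha\,\tau(D_i)^2 .
\]
\item[ii)] If $r\ge\frac54\eps(D_i)$, the largest value of $\liminf_t\delta(p_i(t),K(t))$ that a protocol can guarantee is
\[
\max\{\Phi(r,\eps(D_i)),\,-\eps(d_i)\}.
\]
For every $r\ge0$, this value can be guaranteed, and it is optimal up to an error that tends to zero as the number of leaders at distance $D_i$ tends to infinity.
\end{itemize}
\end{corollary}

\begin{proof}
Put $\eps=\eps(D_i)$. Corollary~\ref{cor:grow} with $\beta_i=+\infty$ guarantees the depth $\Phi(r,\eps)$. The same control law guarantees $-\eps(d_i)$ if $\psi_i=\vartheta_{i\ell}$ for a nearest leader $\ell$, since $|\vartheta_{i\ell}-p_\ell|\le\eps(d_i)$ for large $t$. Theorem~\ref{thm:lower} in case (A) gives the matching bound for $r\ge\frac54\eps$. Case (B) applies to every $R>r$ once there are enough leaders, and $\Phi$ is continuous. This proves ii), and also the sufficiency in i).

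For necessity, let $r<r_i^*$. If $N\ge2$, then $r_i^*\ge\frac43\eps$, so $r'=\max\{r,\frac54\eps\}<r_i^*$. Apply case (A) with $r'$ in place of $r$. If $N=1$, apply case (B) with $Y=\{-1,1\}$ and $R=r$. In both cases the right-hand side of \eqref{lower} is negative.
\end{proof}

The next result needs no lower bound on the number of leaders. It also shows what is lost by insisting on the Laplacian point.

\begin{proposition}\label{prop:rigid}
Under Assumption~\ref{as:graph} and the uniform schedule, let the leaders start at rest, and fix $i\in\mathfrak F$. For every protocol there is a motion in which the leaders translate rigidly, with $|\Gamma_\ell|\le\alpha$ and $|v_\ell|\le\alpha\tau(d_i)$, such that
\[
\liminf_{t\to\infty}\delta(p_i(t),K(t))\le r(K(0))-\eps(d_i).
\]
If the protocol gives $p_i-p_i^c\to0$ whenever the leaders eventually stop, then $r(K(0))$ can be replaced by $\delta(p_i^c(0),K(0))$.
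\end{proposition}

\begin{proof}
We again use cycles that begin and end at rest. In the $k$-th cycle, consider first the continuation in which the leaders rest forever, with hull $K'$. Choose a critical time $t_c$ more than $\tau(d_i)$ after the start of the cycle. For the second statement, choose it so late that $|p_i(t_c)-p_i^c(t_c)|\le1/k$. Then $\delta(p_i(t_c),K')$ is at most $r(K(0))$ in the first case, and at most $\delta(p_i^c(0),K(0))+1/k$ in the second.

Let $u$ attain the minimum in \eqref{depth} for this depth. Now give all leaders the acceleration $-\alpha u$ on $[t_c-\tau(d_i),t_c]$. By (C), $p_i(t_c)$ is unchanged, while $h_{K(t_c)}(u)$ decreases by $\eps(d_i)$. The leaders then brake, and the next cycle begins.
\end{proof}

Suppose that there are $M\ge N+1$ leaders, all at the same distance $D$ from $i$, and put $\tau=\tau(D)$. The first statement shows that every protocol needs $r\ge\frac12\alpha\tau^2$. On all such networks, $r_i^*$ is therefore within a factor $2N/(N+1)<2$ of the true threshold.

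For the second statement, choose a leader with $W_{i\ell}\le1/M$. Place it at height $H>2r$ above a hyperplane that contains the other leaders. If these are spread widely enough around the foot of the perpendicular, the hull contains a ball of radius $r$. The Laplacian point has height, and hence depth, at most $H/M$. Letting $H$ decrease to $2r$, we find that a protocol converging to the Laplacian point can guarantee asymptotic containment only if
\begin{equation}\label{lap}
r\ge\frac M4\,\alpha\tau^2 .
\end{equation}
This applies to the algorithms of \cite[Theorem~1]{APT} with any of the gains allowed there. For $N\ge2$, the bound \eqref{lap} exceeds $r_i^*$ for every $M\ge N+1$, and the ratio grows linearly in $M$.

\begin{remark}
Proposition~\ref{prop:rigid} also explains the parameter $\beta_i$. When $d_i=D_i$, a protocol that guarantees depth $\beta_i$ for all admissible translations of a formation cannot always converge to its Laplacian point if that point has depth less than $\beta_i+\eps(D_i)$. This is the level that appears in Theorem~\ref{thm:main}~iii) for $\alpha_\infty=0$.
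\end{remark}

\section{Examples}

The following planar examples evaluate the bounds proved above.

\medskip
\noindent\emph{Example 1:} Consider the network of six followers and four leaders in \cite[Section~7]{APT}, with $T^*=1.5$~s. Followers $1$ to $4$ are connected to all leaders and have $D_i\le4$. Followers $5$ and $6$ are connected to leaders $8$, $9$ and $10$ and have $D_i=2$. For $\alpha=0.1$~m/s$^2$, formula \eqref{tau} gives $r_i^*\le2.4$~m and $r_i^*\le0.6$~m, respectively.

Suppose that $V\le1$~m/s, that the full hull always contains a disc of radius $3$~m, and that the triangle of leaders $8$, $9$ and $10$ always contains a disc of radius $1.2$~m. Take $\beta_i=0.6$~m, $k_{p_i}=64$ and $k_{d_i}=16$. By \eqref{mainbound}, the asymptotic depth of every follower is at least $0.1$~m for all such maneuvers.

\medskip
\noindent\emph{Example 2:} Let a follower have $3q$ leaders at distance $D_i$, with $q\ge3$. In case (B), take for $Y$ the vertices of a regular $q$-gon and $R=r/\cos(\pi/q)$. Theorem~\ref{thm:lower} shows that containment cannot be guaranteed for $r<r_i^*\cos(\pi/q)$. With $24$ leaders, all at the same distance, the threshold therefore lies between $0.615\,\alpha\tau^2$ and $0.667\,\alpha\tau^2$. By \eqref{lap}, a protocol converging to the Laplacian point needs $r\ge6\,\alpha\tau^2$.

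\section{Conclusion}

We have shown that double-integrator followers can remain inside the hull of persistently maneuvering leaders despite delays, losses and bounded blackouts. For leaders with bounded velocities and a known acceleration bound $\alpha$, it suffices that the inradius of the hull of the leaders connected to the follower stay above $\frac N{N+1}\alpha\tau^2$ by a fixed margin. This threshold is optimal among deterministic causal protocols whenever at least $M_0(N)$ leaders lie at the largest distance from the follower. We have not determined the exact threshold for fewer leaders, for packets whose size is independent of the number of leaders, or for followers with a prescribed input limit.

\appendix

\section{Proof of Lemma~\ref{lem:geom}}\label{app:geom}

We use two classical results; see \cite{Sch}. Helly's theorem states that a family of compact convex sets in $\R^N$ has a common point if every $N+1$ of them, not necessarily distinct, have one. Minkowski's centroid theorem states that the centroid $x$ of $Z\in\mathcal K$, taken in the affine hull of $Z$, satisfies $x-(y-x)/N\in Z$ for every $y\in Z$.

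First, let $d_H(K,C)\le\eps$ and $r(K)\ge r\ge0$. Put $s=(r-\eps)_+$ and $\rho=\min\{r,\eps\}$. We claim that there is $y\in C$ with
\begin{equation}\label{witness}
\delta(y,C)\ge s,\qquad\delta(y,K)\ge s-\eps+2\rho .
\end{equation}
Take $z$ with $\delta(z,K)\ge r$, so that $\delta(z,C)\ge r-\eps$ by \eqref{lip}. If $r\ge\eps$, take $y=z$. If $r<\eps$, let $y$ be the point of $C$ nearest to $z$. Then $|y-z|\le\eps-r$, so $\delta(y,K)\ge2r-\eps$. This proves the claim.

\medskip
\noindent\emph{Item i).} The set $S_\beta$ is an intersection of compact convex sets, one for each $K$. Since $S_{+\infty}\subseteq S_\beta$, it suffices to prove nonemptiness for $\beta=+\infty$. By Helly's theorem, we need only consider $N+1$ sets $K_0,\dots,K_N$ within distance $\eps$ of $C$. Define $s_k,\rho_k,y_k$ as above, with $r=r(K_k)$.

Consider the weights
\[
\lambda_k=\Big(\frac1{N+1}+\frac{s_k-c}{2\eps}\Big)_+ .
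\]
Their sum is continuous in $c$, is at least one at $c=0$, and vanishes for large $c$. Fix $c\ge0$ for which the sum equals one. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\sum_k\lambda_k(s_k-c)=2\eps\Big(\sum_k\lambda_k^2-\frac1{N+1}\Big)\ge0 .
\end{equation}
Let $x=\sum_l\lambda_ly_l\in C$. By \eqref{lip} and \eqref{witness}, $\delta(y_l,K_k)\ge s_l-\eps$ for all $l$, and the bound improves by $2\rho_k$ when $l=k$. Concavity of the depth, \eqref{cs} and the definition of $\lambda_k$ give
\begin{align*}
\delta(x,K_k)&\ge\sum_l\lambda_ls_l-\eps+2\rho_k\lambda_k
\ \ge\ c-\eps+\frac{2\rho_k}{N+1}+\frac{\rho_k}{\eps}(s_k-c)\\
&=\Phi(r(K_k),\eps)+\Big(1-\frac{\rho_k}\eps\Big)(c-s_k).
\end{align*}
Either $\rho_k=\eps$, or $\rho_k<\eps$ and $s_k=0$. In both cases the last term is nonnegative. Hence $S_\beta$ is nonempty.

If $x\in C$ and $\delta(x,C)\ge\beta+\eps$, then \eqref{lip} gives $\delta(x,K)\ge\beta$ for every $K$ in \eqref{safe}. Thus $x\in S_\beta$.

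For the closed graph, let $(C_\nu,\eps_\nu,x_\nu)\to(C,\eps,x)$ with $\eps>0$ and $x_\nu\in S_\beta(C_\nu,\eps_\nu)$. Then $x\in C$. If $d_H(K,C)<\eps$, then $d_H(K,C_\nu)\le\eps_\nu$ for large $\nu$, and the inequality in \eqref{safe} passes to the limit. If $d_H(K,C)=\eps$, apply this to $(1-\theta)K+\theta C$ and let $\theta\downarrow0$. This is valid because the depth and the inradius are continuous in $K$.

\medskip
\noindent\emph{Item ii).} The point $y$ in \eqref{witness} belongs to $Z$, so $Z\in\mathcal K$. By Minkowski's theorem, $x=(y+Ny')/(N+1)$ for some $y'\in Z$. Since $\delta(y',K)\ge s-\eps$, concavity gives
\[
\delta(x,K)\ge s-\eps+\frac{2\rho}{N+1}=\Phi(r,\eps).
\]
This completes the proof. \qed

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

Subtracting $v_dt$ from $p$, $\psi$ and $Q$, and $v_d$ from $\hat v$, we may assume $v_d=0$. Let $-\lambda_1$ and $-\lambda_2$ be the roots of $x^2+k_dx+k_p$, which are real and negative. The impulse response $g$ of $k_p/(x^2+k_dx+k_p)$ is the convolution of the densities $\lambda_1e^{-\lambda_1t}$ and $\lambda_2e^{-\lambda_2t}$ on $[0,\infty)$. Thus $g$ is a probability density with mean $1/\lambda_1+1/\lambda_2=\mu$.

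Redefine $\psi$, $\hat v$ and $Q$ on $(-\infty,t_1)$ by their values at $t_1$. The three hypotheses then hold for all real $t\ge s$. Variation of constants from time $t_1$ gives
\[
p(t)=\int_0^\infty g(\sigma)\big[\psi(t-\sigma)+\mu\hat v(t-\sigma)\big]\,d\sigma+o(1).
\]
The remainder collects the free response, the response to $e$, and the part of the integral with $\sigma>t-t_1$. By \eqref{lip},
\[
\delta\big(\psi(t-\sigma)+\mu\hat v(t-\sigma),\,Q(t)\big)\ge\gamma-\mu V'-\sigma V' .
\]
Jensen's inequality for the concave function $\delta(\cdot,Q(t))$ now gives $\delta(p(t),Q(t))\ge\gamma-2\mu V'-o(1)$. \qed

\section{Proof of Lemma~\ref{lem:config}}\label{app:config}

Put $s=(R-\eps)_+$, $\rho=\min\{R,\eps\}$ and $z_k=\frac{2N\rho}{N+1}e_k$. Then $R=s+\rho$, and
\begin{equation}\label{ids}
-\Phi(R,\eps)=\eps-s-\frac{2\rho}{N+1},\qquad e_l\cdot z_k=-\frac{2\rho}{N+1}\quad(l\ne k).
\end{equation}

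\medskip
\noindent\emph{Case (B).} Define
\[
x_{k,y}=z_k+(\eps-\rho)e_k+Ry,\qquad b_{k,y}=(\eps-\rho)e_k+\rho y .
\]
Then $|b_{k,y}|\le\eps$. The hull in a) is a translate of $(R+\lambda\rho)\conv Y$, which proves a). Next,
\[
e_k\cdot x_{k,y}\ge\frac{2N\rho}{N+1}+\eps-\rho-R=-\Phi(R,\eps),
\]
which is b). Finally, $x_{k,y}-b_{k,y}=z_k+sy$, so c) follows from \eqref{ids}.

\medskip
\noindent\emph{Case (A).} Here $\rho=\eps$ and $s=r-\eps\ge r/5$. Every $y\in Y$ satisfies $r\le|y|\le1.002r$ and $e_l\cdot y\ge-r$ for all $l$. Write $\hat y=y/|y|$. We first find $b_y$ with
\begin{equation}\label{by}
|b_y|=\eps,\qquad b_y\cdot\hat y\ge0.99\,\eps,\qquad e_l\cdot(y-b_y)\ge-s\quad\text{for all }l .
\end{equation}

If $e_l\cdot\hat y\ge-0.99$ for all $l$, take $b_y=\eps\hat y$. Then
\[
e_l\cdot(y-b_y)\ge-0.99\,(s+0.002r)\ge-0.99\cdot1.01\,s\ge-s .
\]
Otherwise, choose $l$ with $e_l\cdot\hat y<-0.99$ and take $b_y=-\eps e_l$. Then $e_l\cdot(y-b_y)\ge-r+\eps=-s$. Moreover, $|\hat y+e_l|^2<0.02$ and $y-b_y=|y|(\hat y+e_l)-(|y|-\eps)e_l$. For $l'\ne l$ we have $e_{l'}\cdot e_l<0$, and hence
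\[
e_{l'}\cdot(y-b_y)\ge-1.002\sqrt{0.02}\;r\ge-r/5\ge-s .
\]
This proves \eqref{by}.

Now set $x_{k,y}=z_k+y$ and $b_{k,y}=b_y$. Then $e_k\cdot x_{k,y}\ge\frac{2N\eps}{N+1}-r=-\Phi(r,\eps)$, which is b). Property c) follows from \eqref{ids} and \eqref{by}.

For a), let $u$ be a unit vector. Since $rB\subseteq\conv Y$, some $y\in Y$ has $u\cdot y\ge r$, and so $u\cdot\hat y\ge1/1.002$. Both $u$ and $b_y$ make an angle less than $\pi/4$ with $\hat y$, so $u\cdot b_y\ge0$. Therefore $u\cdot(y+\lambda b_y)\ge r$ for all $\lambda\ge0$. As $u$ was arbitrary, the hull in a) contains $z_k+rB$. \qed

\begin{thebibliography}{99}

\bibitem{Ji} M.~Ji, G.~Ferrari-Trecate, M.~Egerstedt, and A.~Buffa, ``Containment control in mobile networks,'' \emph{IEEE Transactions on Automatic Control}, vol.~53, no.~8, 2008.

\bibitem{Cao} Y.~Cao, D.~Stuart, W.~Ren, and Z.~Meng, ``Distributed containment control for multiple autonomous vehicles with double-integrator dynamics: Algorithms and experiments,'' \emph{IEEE Transactions on Control Systems Technology}, vol.~19, no.~4, 2011.

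\bibitem{Mei} J.~Mei, W.~Ren, and G.~Ma, ``Distributed containment control for Lagrangian networks with parametric uncertainties under a directed graph,'' \emph{Automatica}, vol.~48, no.~4, 2012.

\bibitem{Cheng} L.~Cheng, Y.~Wang, W.~Ren, Z.-G.~Hou, and M.~Tan, ``Containment control of multi-agent systems with dynamic leaders based on a $PI^n$-type approach,'' arXiv:1411.4346, 2014.

\bibitem{Li} Z.~Li, Z.~Duan, W.~Ren, and G.~Feng, ``Containment control of linear multi-agent systems with multiple leaders of bounded inputs using distributed continuous controllers,'' arXiv:1312.7447, 2013.

\bibitem{Nem} M.~Nematollahi, K.~Khorasani, and N.~Meskin, ``Resilient output containment under undisclosed leader dynamics and actuator attacks,'' arXiv:2606.27257, 2026.

\bibitem{APT} A.~Abdessameud, I.~G.~Polushin, and A.~Tayebi, ``Containment control of second-order multi-agent systems under directed graphs and communication constraints,'' arXiv:1508.04080, 2015.

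\bibitem{AT} A.~Abdessameud and A.~Tayebi, ``Cooperative output regulation of linear multi-agent systems with communication constraints,'' arXiv:1610.01461, 2016.

\bibitem{Shi} G.~Shi, Y.~Hong, and K.~H.~Johansson, ``Connectivity and set tracking of multi-agent systems guided by multiple moving leaders,'' \emph{IEEE Transactions on Automatic Control}, vol.~57, no.~3, pp.~663--676, 2012.

\bibitem{Chung} Y.-F.~Chung and S.~S.~Kia, ``Dynamic active average consensus and its application in containment control,'' arXiv:2008.05722, 2020.

\bibitem{Mitra} A.~Mitra, J.~A.~Richards, S.~Bagchi, and S.~Sundaram, ``Distributed state estimation over time-varying graphs: Exploiting the age-of-information,'' \emph{IEEE Transactions on Automatic Control}, vol.~67, no.~12, 2022.

\bibitem{Lee} C.~A.~Lee and W.~Abbas, ``A geometric approach to resilient distributed consensus accounting for state imprecision and adversarial agents,'' arXiv:2403.09009, 2024.

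\bibitem{Mendes} H.~Mendes, M.~Herlihy, N.~Vaidya, and V.~K.~Garg, ``Multidimensional agreement in Byzantine systems,'' \emph{Distributed Computing}, vol.~28, no.~6, pp.~423--441, 2015.

\bibitem{Boh} F.~Bohnenblust, ``Convex regions and projections in Minkowski spaces,'' \emph{Annals of Mathematics}, vol.~39, pp.~301--308, 1938.

\bibitem{AF} J.-P.~Aubin and H.~Frankowska, \emph{Set-Valued Analysis}. Birkh\"auser, 1990.

\bibitem{Sch} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press, 2014.

\end{thebibliography}

\end{document}
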